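# Two Nodes Are Enough: Paths on Pairs Identify All Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

PATH-WL refines node colors along paths instead of single edges, and its authors proposed extending it to a hierarchy $k$-PATH-WL. We define this extension by letting the Weisfeiler-Leman test $k$-WL follow paths of $k$-tuples, and we prove that it collapses at once: 2-PATH-WL distinguishes any two non-isomorphic graphs of sufficiently large order. With walks in place of paths, the same procedure is no stronger than 1-WL. Forbidding repetitions therefore takes us from color refinement all the way to isomorphism. We further show that one iteration on triples identifies graphs of every order, and that paths of bounded length on pairs count every fixed subgraph in large graphs.

## 1 Introduction

We study how much *paths* add to higher-order graph neural networks (GNNs). Such networks are usually measured against the tests $k$-WL, and no fixed $k$ identifies all graphs [4]. Known universal architectures rely on tensors of growing order [11], on random node features [1], or on summing over all node orderings [15].

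Graziani et al. [7] introduced PATH-WL and the corresponding network PAIN, in which a node aggregates the color sequences of the paths that start at it; see also Michel et al. [12]. Later work showed that path-based tests on nodes count cycles and separate some graphs on which $k$-WL fails [8, 16]. These results concern particular patterns and families of graphs. Refinements along *walks* of pairs or higher-order objects are also understood, and they stay within the Weisfeiler-Leman hierarchy [5, 10]. As future work, Graziani et al. [7] propose a higher-order version, $k$-PATH-WL, and ask what paths can do on strongly regular and isoregular graphs. They do not define this version, and we know of no later study of it.

**Main contributions.** We define $k$-PATH-WL by keeping the tuples, initial colors and neighborhoods of $k$-WL and replacing single steps by paths. Our main result is that **2-PATH-WL is a complete isomorphism test for all sufficiently large graphs** (Section 4). It needs no marking, distance encoding or randomness. We also prove that one iteration of 3-PATH-WL is complete for all graphs, and that bounded-length paths on pairs count every fixed subgraph in large graphs (Section 3).

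The closest precedent we know is due to Dahlhaus [6], who encodes NP properties as Hamiltonicity in graphs of tuples. There the tuple size and the adjacency are designed for the property, whereas here both are those of 2-WL. Our proofs borrow random distinguishing sets from Babai [2], a moment method from graph reconstruction [3, 9], and a standard halving argument, whose $n\log n$ bound parallels that of Müller [14].

## 2 Preliminaries

**Graph theory.** Graphs are finite, simple and undirected, and may carry node features, which isomorphisms must preserve. We write $V$ for the node set, $n=|V|$ and $[n]=\{1,\dots,n\}$. Logarithms are to base 2. We view $V\times V$ as a grid and call its elements **cells**. A **line** is a row $\{u\}\times V$ or a column $V\times\{v\}$.

**Weisfeiler-Leman test.** The **atomic type** of a tuple records the features of its entries and the equalities and adjacencies among them. A **$j$-step** joins two $k$-tuples that differ exactly in coordinate $j$. As in [7], $k$-WL means the oblivious test. It starts from atomic types and repeatedly refines the color of a tuple by the multisets of colors one $j$-step away, for $j\in[k]$. The test 2-WL has the same power as 1-WL.

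## 3 Why and how paths of tuples are powerful

**Definition 3.1.** A **tuple path** of length $l$ is a sequence $t_0,\dots,t_l$ of pairwise distinct $k$-tuples in which $t_{i-1}$ and $t_i$ are joined by a $j_i$-step. Its **word** under a coloring $c$ is $(c(t_0),j_1,c(t_1),\dots,j_l,c(t_l))$.

If repetitions were allowed, the stable $k$-WL color of a tuple would determine the multiset of words starting at it. Any gain must therefore come from self-avoidance. In this section, tuples are colored by their atomic types.

### 3.1 Paths on triples

A path can use up so many tuples that the rest of it has only one way to go.

**Theorem 3.2 (Triples).** *Let $k\ge3$. Every graph $G$ has a path of $k$-tuples whose word occurs in a graph $H$ of the same order only if $H\cong G$.*

*Proof.* Coordinates after the third can be held fixed, so let $k=3$. For $n\le3$ one atomic type suffices. Let $n\ge4$ and $V(G)=[n]$, and let $Z$ be the zigzag $(1,1),(1,2),(2,2),(2,3),\dots,(n,n)$.

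The cells outside $Z$ can be listed, starting in row $n$, so that consecutive cells share a line. For $n=4$ take $43,41,42,32,31,21,24,14,13$. For $n\ge5$ sweep the rows $n,\dots,1$. Pass from row $i+1$ to row $i$ in a column outside $\{i,i+1,i+2\}$ that differs from the column in which row $i+1$ was entered.

Our path first traverses $Z\times\{z\}$ for $z=1,\dots,n$ in alternating directions, ending at $(n,n,n)$. It then traverses each pillar $\{(x,y)\}\times[n]$ with $(x,y)\notin Z$, in the order of the list.

Take a path in $H$ with the same word. Its second part fills $n^2-|Z|$ pillars, so all $n$ passes of its first part cover the same $|Z|$ cells. The first pass shows that these cells are $\sigma(Z)$ for a bijection $\sigma:[n]\to V(H)$. Only consecutive cells of $\sigma(Z)$ share a line, so each pass retraces the previous one. In pass $z$, the atomic type over $(\sigma z,\sigma z)$ forces the third coordinate to be $\sigma z$. Hence $(i,i,z)$ and $(\sigma i,\sigma i,\sigma z)$ have the same atomic type for all $i,z$, and $\sigma$ is an isomorphism. $\square$

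### 3.2 Paths on pairs

On pairs there is no spare coordinate, and the word of a path does not say when it returns to an earlier row. Signed combinations of path counts recover this information.

**Theorem 3.3 (Subgraphs).** *For every $t$ there are $l$ and $n_1$ with the following property. In graphs of order at least $n_1$, the multiset of words of pair paths of length at most $l$ determines the number of induced copies of every $t$-node graph.*

*Proof sketch.* Compare the number of ways to insert an extra cell during one visit to a row with the number of ways to insert it during another visit. The difference vanishes if both visits use the same row. Products of such differences test which visits coincide. The full proof is in Appendix A.2. $\square$

## 4 $k$-PATH-WL: A complete Weisfeiler-Leman test

**Definition 4.1 ($k$-PATH-WL).** Let $c^{(0)}(t)$ be the atomic type of $t\in V^k$. Let $c^{(i+1)}(t)$ be an injective hash of the multiset of words, under $c^{(i)}$, of all tuple paths starting at $t$. Two graphs are **distinguished** if their color histograms differ at some iteration.

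Restricting to paths of length at most one gives exactly $k$-WL. By Theorem 3.2, one iteration of $k$-PATH-WL is complete for every $k\ge3$. Our main theorem treats pairs.

**Theorem 4.2 (Completeness).** *There is a constant $n_0$ such that 2-PATH-WL distinguishes any two non-isomorphic graphs with at least $n_0$ nodes.*

*Proof sketch.* A path can guess a numbering of the nodes by running through the diagonal, and then read chosen cells. With the differences of Theorem 3.3, certifying the position of one read costs about $n$ cells. A path has only $n^2$ cells, while halving asks for about $n\log n$ reads to isolate one numbered graph. We close this gap with a dichotomy for the stable coloring.

In the first case, certain color classes serve as memory and make each read cheaper by a polylogarithmic factor. This requires the reads to be spread evenly over the lines. We spread them using Minkowski's bound on finite groups of rational matrices.

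In the second case, the nodes fall into small blocks, and all colors between blocks are determined by a small set of nodes. We reconstruct such a coloring from its substructures on $n/\log^2n$ nodes, which paths can afford to count. The full proof is in Appendices A.3–A.6. $\square$

The theorem covers all large strongly regular and isoregular graphs. For comparison, no fixed $k$-WL identifies all strongly regular graphs [17, Corollary 3.5].

**PAIN on pairs.** The network of [7] can be run on cells, with the step directions included in the input of its path encoder.

**Corollary 4.3.** *Fix $n\ge n_0$ and a finite set of node features. With injective path encoding, aggregation and pooling, $2n^2$ layers of PAIN on pairs followed by a suitable output function represent any isomorphism-invariant function of $n$-node graphs.*

*Proof.* The layers compute the same partitions as 2-PATH-WL, and on two graphs these stabilize within $2n^2$ iterations. By Theorem 4.2, the pooled embedding determines the isomorphism class. $\square$

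**Time complexity.** For fixed $k$ and path length $l$, one iteration enumerates $O(n^{k+l})$ paths, so Theorem 3.3 concerns a polynomial-time test. Theorem 4.2 uses paths of length up to $n^2-1$ and does not give an efficient algorithm. Long paths cannot be avoided.

**Proposition 4.4.** *For fixed $k$, completeness on $n$-node graphs requires paths of length $\Omega(n)$.*

*Proof.* A path of length $l$ involves at most $k+l$ nodes. By induction on the iterations, every color is definable in counting logic with $k+l$ variables. This logic needs $\Omega(n)$ variables to distinguish all $n$-node graphs [4]. $\square$

## 5 Conclusion and Future Work

Replacing steps by paths collapses the Weisfeiler-Leman hierarchy. Pairs identify all large graphs, and triples identify all graphs. Our constant $n_0$ is very large, and we do not know whether 2-PATH-WL fails on any pair of graphs at all. The optimal path length lies between $\Omega(n)$ and $n^2$. We also leave open the local variant, in which a coordinate may only move along an edge.

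## A Appendix

### A.1 Additional preliminaries

We use two known results.

**Lemma A.1 (Minkowski [13]).** *A finite subgroup of $\mathrm{GL}_d(\mathbb Q)$ has order at most $(2d)!$.*

**Lemma A.2 ([3]; [9, Lemma 11]).** *If two sequences in $\{0,\dots,n\}^N$ have equal power sums for the exponents $0,\dots,d$, where $d\ge\sqrt{2n\log(2N)}$, then they are permutations of each other.*

By **halving** a family of matrices we mean choosing a position at which they do not all agree, and keeping those with a least frequent entry there. The family stays nonempty and shrinks by at least half.

### A.2 Counting paths with polynomials

Give each cell $z$ a commuting variable $\xi_z$ with $\xi_z^2=0$. Let $\Lambda$ be the linear functional with value 1 on every squarefree monomial. For a line $\lambda$ and a set of cells $\Gamma$, put
$$\lambda[\Gamma]=\sum_{z\in\lambda\cap\Gamma}\xi_z .$$
We identify a set of colors with the set of cells having these colors.

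A **route** is a sequence of lines $\lambda_0,\dots,\lambda_N$, alternately columns and rows, whose **corners** $\lambda_{j-1}\cap\lambda_j$ are pairwise distinct. A **query** is a route in $[n]^2$ with a set of allowed colors at each corner. A **run** of the query in $G$ is any route $\mu_0,\dots,\mu_N$ in $V^2$ whose $j$-th corner has a color allowed at the $j$-th corner of the query, for every $j$. A run need not repeat lines where the query does.

For a polynomial $f$ in the symbols $\mu_j[\Gamma]$, with $\Gamma$ ranging over color sets, define
$$W_G(f)=\sum_{\text{runs}}\Lambda\Big(f\cdot\prod_{j=1}^N\xi_{\mu_{j-1}\cap\mu_j}\Big).$$
Suppose $f$ is a monomial, with its factors in a fixed order. Each factor $\mu_j[\Gamma]$ inserts one cell of $\Gamma$ on the line $\mu_j$. The cell goes between the two corners of $\mu_j$, or before the first corner if $j=0$, or after the last if $j=N$. The functional $\Lambda$ keeps exactly the choices in which all cells are distinct. So $W_G(f)$ counts the pair paths with prescribed step directions and prescribed color sets. Hence:

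**(P)** *For every $f$, the value $W_G(f)$ is a fixed linear combination of the numbers of paths with given words. Restricting to runs in which $\mu_0$ is the column of $u$ restricts to paths starting in that column.*

The next lemma shows that our signed counts do not cancel. Partition the lines of $[n]^2$ into **groups** of parallel lines, and give each line an integer multiplicity $m(\lambda)\ge0$. A line is **idle** if $m(\lambda)=0$. The **load** of a line is the total multiplicity of its group.

**Lemma A.3.** *Let $\Phi\subseteq[n]^2$. Suppose every line $\lambda$ has at least $4\,\mathrm{load}(\lambda)$ cells in $\Phi$ whose other line is idle. Put*
$$D=\prod_\lambda\ \prod_{\lambda'\in\mathrm{group}(\lambda)\setminus\{\lambda\}}\big(\lambda[\Phi]-\lambda'[\Phi]\big)^{m(\lambda)} .$$
*Then $\Lambda(Dg)\ne0$ for some monomial $g$ in the elements $\lambda[\Phi]$ with $\lambda$ not idle.*

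*Proof.* Give idle lines height $h=0$. Give the other lines distinct positive integer heights, so that higher lines have at least as large a multiplicity. The height of a cell is the larger height of its two lines. For a variable $\tau$, put $x_\lambda=0$ if $\lambda$ is idle and $x_\lambda=\tau^{h(\lambda)}$ otherwise. Let
$$Q=\exp\Big(\sum_\lambda x_\lambda\,\lambda[\Phi]\Big)=\prod_{z\in\Phi}\big(1+(x_{\mathrm{row}(z)}+x_{\mathrm{col}(z)})\,\xi_z\big).$$
It suffices to show $\Lambda(DQ)\ne0$. For $U\subseteq\Phi$,
$$\Lambda\Big(Q\prod_{z\in U}\xi_z\Big)=\prod_{z\in\Phi\setminus U}\big(1+x_{\mathrm{row}(z)}+x_{\mathrm{col}(z)}\big).$$
This is monic in $\tau$, and its degree is a constant minus the total height of $U$.

A nonzero term of $D$ picks from each factor one of its two lines and a cell on that line, with all cells distinct. The two lines of a factor have different heights. Call a term *optimal* if each picked cell has the height of the lower line of its factor. Optimal terms always pick the lower line, so they all have the same sign. They also give a larger degree in $\tau$ than every other term. It remains to find one.

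A line $\lambda$ is the lower line in $\sum_{\lambda'}(m(\lambda)+m(\lambda'))\le2\,\mathrm{load}(\lambda)$ factors, where $\lambda'$ ranges over the higher lines of its group. Any cell of $\lambda\cap\Phi$ whose other line is idle has the right height. Such a cell is available to both of its lines only if both are idle. Regard these shared cells as the edges of a graph on the idle lines, and orient it so that in-degree and out-degree differ by at most one everywhere. Giving each line its outgoing edges leaves every line at least $2\,\mathrm{load}(\lambda)$ private cells. $\square$

*Proof of Theorem 3.3.* Fix a query whose size does not depend on $n$. The *shape* of a route is the partition of its positions according to equality of lines. We claim that, for large $n$, words of bounded length determine the number of runs of each shape $\pi$. We use downward induction on the number of distinct lines.

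Fix a route $\lambda_0,\dots,\lambda_N$ of shape $\pi$, and let $m(\lambda)$ count the occurrences of $\lambda$ in it. Its rows form one group, its columns form another, and all other lines are singleton groups. Let $\Phi$ consist of all non-corner cells. For one large $n$, Lemma A.3 provides $g$. With $g$ fixed, $\Lambda(Dg)$ is a polynomial in $n$, because cells outside the subgrid spanned by the route are counted by falling factorials. So it is nonzero for all large $n$.

Let $j(\lambda)$ be the first position of $\lambda$. Write $g$ in the symbols $\mu_{j(\lambda)}[V^2]$, and put
$$f=g\,\prod_j\ \prod_{\lambda\in\mathrm{group}(\lambda_j)\setminus\{\lambda_j\}}\big(\mu_j[V^2]-\mu_{j(\lambda)}[V^2]\big).$$
The contribution of a run to $W_G(f)$ depends only on its shape and on $n$. If it is nonzero, the lines $\mu_{j(\lambda)}$ are distinct, and the run either has shape $\pi$ or has more distinct lines. Runs of shape $\pi$ contribute $\Lambda(Dg)\neq0$. The claim now follows from (P).

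Given a graph on $[t]$, concatenate the sequences (column $b$, row $i$, column $j$, row $a$) over all $(i,j)\in[t]^2$, with new $a,b>t$ each time. Prescribe the atomic types at the corners in $[t]^2$, and allow all colors elsewhere. The number of runs with the shape of this route is the number of induced embeddings, times a positive factor depending only on $n$ and $t$. $\square$

### A.3 The stable coloring

We now prove Theorem 4.2. From here on, $G$ and $H$ are not distinguished by 2-PATH-WL, and their common order $n$ is sufficiently large. Let $c$ be the stable coloring of the cells of both graphs. It refines atomic types and is invariant under automorphisms. Each color occurs equally often in $G$ and $H$, and cells of equal color start equally many paths with each word under $c$. By (P),
$$W_G(f)=W_H(f)\quad\text{for every query and every }f.\tag{1}$$

**Lemma A.4 (Coherence).** *The color $c(u,v)$ determines $c(v,u)$, $c(u,u)$ and $c(v,v)$. For all colors $\alpha,\beta$, it also determines the number of $w$ with $c(u,w)=\alpha$ and $c(w,v)=\beta$.*

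*Proof.* Transposing paths exchanges the two step directions, so the claim for $c(v,u)$ follows by induction on the iterations. Each line has exactly one diagonal cell, which gives $c(u,u)$ and $c(v,v)$.

It remains to count the nodes $w\notin\{u,v\}$. Consider the paths $(u,v),(u,w),(w,w),(w,v')$ with $c(u,w)=\alpha$ and $c(w,v')=\beta$. Such a path has $n-2$ extensions within column $v'$ if $v'=v$, and $n-1$ otherwise. The color $c(u,v)$ determines the number of these paths and the number of their extensions. So it determines the number of paths with $v'=v$. $\square$

A **fiber** is a class of nodes with the same diagonal color. Every color lies in $X\times Y$ for some fibers $X,Y$. It has equally many cells in each row of $X$, and we call this number its **valency**. It also has equally many cells in each column of $Y$. All these numbers agree in $G$ and $H$.

**Anchored queries.** A query is *anchored* if its route begins with column 1, row 1, column 2, row 2, …, column $n$, row $n$, and only diagonal colors are allowed at the corners $(i,i)$. These $2n$ positions are **anchors**, and later positions are **visits**. Let $m(\lambda)$ be the number of visits to $\lambda$.

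The $n$ diagonal corners of a run define a bijection $\sigma:[n]\to V$, and the anchor of $\lambda$ is mapped to the line $\sigma\lambda$. The run is **exact** if $\mu_j=\sigma\lambda_j$ for all $j$. Exact runs correspond to the bijections $\sigma$ that map every corner to a cell with an allowed color.

Given groups and a color set $\Gamma_0$, put
$$I=\prod_{\text{visits }j}\ \prod_{\lambda\in\mathrm{group}(\lambda_j)\setminus\{\lambda_j\}}\big(\mu_j[\Gamma_0]-(\sigma\lambda)[\Gamma_0]\big),$$
where $\sigma\lambda$ stands for the line at the anchor position of $\lambda$. This polynomial has two properties.

- **(I1)** If every visit $\mu_j$ lies in $\sigma(\mathrm{group}(\lambda_j))$ but the run is not exact, then $I=0$.
- **(I2)** On an exact run, after multiplication by the corner variables, $I$ becomes the product $D$ of Lemma A.3. Here $\Phi$ is the set of non-corner cells that $\sigma$ maps into $\Gamma_0$.

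We can make the corners include any sparse list of **required** cells outside row $n$. First discard those that are already corners between anchors. For each remaining cell $(i,j)$, append column $b$, row $i$, column $j$, row $a$. Choose the **helper** lines $a,b$ greedily, subject to two conditions. The three new corners other than $(i,j)$ must be neither earlier corners nor required cells. Row $a$ must differ from the row of the next required cell. In both applications below, these conditions exclude only $o(n)$ choices.

**Lemma A.5 (Substructures).** *Let $t\le n/\log^2n$, and let $\omega$ be a $t\times t$ matrix of colors. For a node $u$ of either graph, the number of tuples of distinct nodes $(v_1,\dots,v_t)$ with $v_1=u$ and $(c(v_i,v_j))_{i,j}=\omega$ depends only on $c(u,u)$. In particular, $G$ and $H$ have equally many tuples with matrix $\omega$.*

*Proof.* Suppose $c(u,u)=c(u',u')$, but the counts for $u$ and $u'$ differ for some matrices. There are at most $2n^t$ such matrices. Keep those with one fixed diagonal, and halve until a single matrix $\omega$ remains. This uses a set $F$ of at most $t\log n+1=o(n)$ positions $(i,j)$ with $i<j$. The numbers of tuples that agree with $\omega$ on $F$ and on the diagonal then differ for $u$ and $u'$.

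Take an anchored query with required cells $F$. Prescribe the entries of $\omega$ on $F$ and at $(i,i)$ for $i\le t$, and impose no further restrictions. Let the rows form one group and the columns another, and let $\Gamma_0$ contain all colors. There are $o(n)$ visits, so Lemma A.3 applies and gives a monomial $g$, which we place on the anchors.

By (I1) and (I2), the part of $W(Ig)$ with $\sigma(1)=u$ equals $\Lambda(Dg)\,(n-t)!$ times the number of tuples above. By (P), this part depends only on $c(u,u)$, a contradiction. $\square$

### A.4 A dichotomy

Put $M=\log^{17}n$ and $q=\lceil\log^{10}n\rceil$.

**Definition A.6.** The coloring **has memory** if some fibers $X$ can be *equipped* with color sets $\mathrm{Row}(X)\subseteq X\times V$ and $\mathrm{Col}(X)\subseteq V\times X$, called *banks*, as follows.

1. All banks are pairwise disjoint. Cells in no bank are called *free*.
2. If $X$ is equipped, each of its rows has at least $M$ cells in $\mathrm{Row}(X)$, and each of its columns has at least $M$ cells in $\mathrm{Col}(X)$.
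3. For every fiber $X$, each of its rows and columns has at least $p_X\log^9n$ free cells. Here $p_X=\lceil|X|/q\rceil$ if $X$ is equipped, and $p_X=|X|$ otherwise.

**Definition A.7.** The coloring is **split** if $V$ is partitioned into two unions of fibers $S$ and $P$, and there are a color set $E$ and a number $\kappa$ with $\log^2n\le\kappa\le n^{1/100}$, such that the following hold in both graphs.

1. $|S|\le n/\kappa^{20}$.
2. $E$ is an equivalence relation on $P$ with classes of size at most $\kappa$.
3. Every other color in $P\times P$ has valency greater than $\kappa^{41}$.

**Lemma A.8.** *The coloring $c$ has memory or is split.*

*Proof.* Suppose first that $V$ can be partitioned into unions of fibers $V_0,V_1,V_2$, each of size at least $M$. Equip every fiber $X\subseteq V_i$ with $X\times V_{i+1}$ and $V_{i+1}\times X$, taking indices modulo 3. The squares $V_i\times V_i$ stay free, so $c$ has memory.

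Otherwise at most two fibers have size at least $M$, and the smaller fibers contain fewer than $5M$ nodes in total. Let $X$ and $Y$ be the largest and second largest fiber, with $Y$ possibly empty. Put $K_j=(\log n)^{100^j}$. If $|Y|\ge n/K_{20}$, set $P=X\cup Y$ and $j_0=20$. If not, set $P=X$ and $j_0=1$. In both cases every fiber in $P$ has at least $n/K_{j_0}$ nodes, and $S=V\setminus P$ has at most $n/K_{j_0+9}$ nodes.

Sort the colors in $P\times P$ by increasing number of cells, and form the partial sums of these numbers. Consider the nine intervals $(K_jn,K_{j+1}n]$ with $j_0\le j\le j_0+8$.

*Case 1: every interval contains a partial sum.* Using every second interval, we obtain five disjoint color sets, each with between $4Mn$ and $K_{j_0+9}n$ cells. Each has at least $Mn$ cells in one of the at most four products of fibers in $P$. So some product $A\times A'$ contains disjoint color sets $\Gamma_1,\Gamma_2$ that have at least $M$, and at most polylogarithmically many, cells in each row of $A$ and each column of $A'$.

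If $A=A'$, equip $A$ with $\Gamma_1$ and $\Gamma_2$. If $P$ has a second fiber $A''$, equip it with $A''\times A$ and $A\times A''$. If $A\ne A'$, put
$$\mathrm{Row}(A)=\Gamma_1,\quad \mathrm{Col}(A)=\Gamma_1^{\top},\quad \mathrm{Row}(A')=\Gamma_2^{\top},\quad \mathrm{Col}(A')=\Gamma_2 .$$
Every line of a fiber $Z\subseteq P$ keeps at least $|Z|/2$ free cells in $Z\times Z$, and the lines of $S$ are entirely free. So $c$ has memory.

*Case 2: the interval with index $j$ contains no partial sum.* Put $K=K_j$ and $\kappa=K^2$. Let $E$ be the union of the colors whose partial sum is at most $Kn$. Every other color in $P\times P$ has more than $(K^{100}-K)n$ cells, hence valency above $K^{99}>\kappa^{41}$. Each line has at most $KK_{j_0}\le\kappa$ cells of $E$.

By Lemma A.4, the diagonal of $P$, the transpose $E^\top$ and the composition $E\circ E$ are color sets. Each has at most $K^4n$ cells, so each is contained in $E$. Thus $E$ is an equivalence relation. Since $|S|\le n/K^{100}$, the coloring is split. $\square$

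### A.5 Colorings with memory

Let $\Omega$ be the set of matrices $(c(\sigma i,\sigma j))_{i,j\in[n]}$, where $\sigma$ ranges over all bijections from $[n]$ to $V(G)$ or to $V(H)$. We first isolate one of these matrices with evenly spread reads.

**Lemma A.9.** *There are $\omega\in\Omega$ and a graph $F$ on $[n]$ such that $\omega$ is the only member of $\Omega$ with its entries on $F$ and on the diagonal. The graph $F$ has at most $8n\log n$ edges and maximum degree at most $\Delta=20\log^2n$.*

*Proof.* We claim that if the members of $\Omega'\subseteq\Omega$ agree outside the rows and columns of a set $J$ of $d\ge1$ indices, then $|\Omega'|\le n^{4d}$.

Fix the graph and the restriction $\sigma|_J$, for which there are at most $2n^d$ choices. Put $T=\sigma(J)$ and $U=V\setminus T$. Any two remaining bijections differ by an element of the group $\Pi$ of permutations that fix $T$ pointwise and preserve $c$ on $U\times U$. Let $A$ be the adjacency matrix. By Lemma A.4, colors determine the entries of $A$ and $A^2$. Hence
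$$A_{UT}A_{UT}^\top=(A^2)_{UU}-(A_{UU})^2$$
commutes with $\Pi$. So $\Pi$ acts on the column space of this matrix, which is the column space of $A_{UT}$ and has dimension at most $d$ over $\mathbb Q$.

An element of the kernel of this action fixes every column of $A_{UT}$. It is therefore an automorphism of the graph, and it preserves $c$ everywhere. By Lemma A.1, our bijections give at most $(2d)!$ different matrices. The claim follows from $2n^d(2d)!\le n^{4d}$.

Now keep the matrices with one fixed diagonal, and proceed in rounds, starting with $J=[n]$. Within a round, call an index *saturated* once it has been used $\lceil16\log n\rceil$ times in that round. Halve at positions with two unsaturated indices for as long as possible, and add these positions to $F$.

By the claim, a round has at most $4|J|\log n$ steps, so it saturates at most $|J|/2$ indices. The surviving matrices agree outside the rows and columns of the saturated indices, which we take as the next $J$. After at most $\log n+1$ rounds, $J$ is empty and one matrix remains. Summing over the rounds gives both bounds. $\square$

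**Proposition A.10.** *If $c$ has memory, then $G\cong H$.*

*Proof.* Take $\omega$ and $F$ from Lemma A.9. Through $\omega$, the grid $[n]^2$ inherits fibers, banks and free cells. Divide each equipped fiber $X$ into parts of size at most $p_X$, numbered $0,\dots,q-1$. Every other fiber is a single part. The rows of a part form a group, and so do its columns.

*Step 1: idle lines.* Independently mark each index with R or with C, each with probability $1/(4\Delta)$, and leave it unmarked otherwise. Then erase the mark of every index that has a marked neighbor in $F$. An index ends with a given mark with probability at least $1/(8\Delta)$. These events are independent for indices at pairwise distance at least 3 in $F$.

A line of a fiber $X$ has free cells at $p_X\log^9n$ or more indices. Among these we can select a fraction $1/(\Delta^2+1)$ at pairwise distance at least 3. By the Chernoff bound and a union bound, there is a marking with the following properties, for an absolute constant $\varepsilon>0$:

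- every row of $X$ has at least $\varepsilon p_X\log^3n$ free cells in C-columns;
- every column of $X$ has at least $\varepsilon p_X\log^3n$ free cells in R-rows;
- at most $n/2$ indices are marked.

Renumber the indices so that $n$ has mark R.

*Step 2: the query.* No edge of $F$ has two marked ends. So each edge can be written as a cell that lies in neither an R-row nor a C-column. Take an anchored route with these required cells. Use only unmarked helpers, each at most $\log^2n$ times. This is possible because $F$ has at most $8n\log n$ edges. At each corner, allow only the color given by $\omega$.

Every line has at most $m_0=\lceil21\log^2n\rceil$ visits and fewer than $e=2m_0+3$ corners. The lines of $X$ have load at most $m_0p_X$, and all R-rows and C-columns are idle. So Lemma A.3 applies to the free non-corner cells and gives a monomial $g$, which we place on the anchors. Form $I$ with $\Gamma_0$ the set of free colors.

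*Step 3: confining visits to their groups.* Let $\lambda$ be a line of an equipped fiber. Write $\nu(\lambda)$ for the number of its part, $\Gamma_\lambda$ for its bank, and $d_\lambda\ge M$ for the number of its cells in that bank. Give $\lambda$, and every visit to $\lambda$, the weight $\mathrm{wt}(\lambda)=m_0q+\nu(\lambda)$. Taking products over such lines and visits, put
$$f_0=\prod_\lambda(\sigma\lambda)[\Gamma_\lambda]^{\,d_\lambda-(e-1)-e\,m(\lambda)\mathrm{wt}(\lambda)}\ \prod_{\text{visits }j}\mu_j[\Gamma_{\lambda_j}]^{\,e\,\mathrm{wt}(\lambda_j)} .$$
The exponents are nonnegative, since $e\,m(\lambda)\mathrm{wt}(\lambda)=O(\log^{16}n)$.

Consider a run on which $f_0\ne0$. The corner colors put every anchor and every visit in the correct fiber. We make three comparisons for the visits that land on a line $\sigma\lambda$ of an equipped fiber.

1. The line has only $d_\lambda$ cells in its bank, so these visits have total weight at most $m(\lambda)\mathrm{wt}(\lambda)$. Summing over $\lambda$ forces equality.
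2. Each visit has weight at least $m_0q$, and $m(\lambda)\mathrm{wt}(\lambda)<(m(\lambda)+1)m_0q$. So there are at most $m(\lambda)$ of them. Summing again forces equality.
3. By convexity, their squared weights sum to at least $m(\lambda)\mathrm{wt}(\lambda)^2$. Summing forces equality once more, so each has weight exactly $\mathrm{wt}(\lambda)$.

Thus every visit $\mu_j$ lies in $\sigma(\mathrm{group}(\lambda_j))$.

*Step 4: conclusion.* By Step 3 and (I1), only exact runs contribute to $W(f_0Ig)$. By Lemma A.9, these correspond to the bijections with matrix $\omega$. For such a run, $\Lambda$ factors over the banks and the free cells. The free cells contribute $\Lambda(Dg)\ne0$ by (I2). The banks contribute a positive number, because each line requests $d_\lambda-(e-1)$ cells of its own bank and has at most $e-1$ corners.

All exact runs therefore contribute the same nonzero amount. By (1), $\omega$ occurs in both graphs. Since $c$ refines atomic types, $G\cong H$. $\square$

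### A.6 Split colorings

For nodes $u,u'$ of the same graph, let $\rho(u,u')$ be the number of $w$ with $c(u,w)\ne c(u',w)$. This satisfies the triangle inequality, and by Lemma A.4 it depends only on $c(u,u')$.

**Lemma A.11.** *Let $u,u'$ lie in one fiber, with $\rho(u,u')\le r$. If $\alpha=c(u,w)$ and $\beta=c(u',w)$ differ, then one of them has valency at most $3r^2$.*

*Proof.* Let $\gamma=c(u,u')$ have valency $d$, and put $N(x)=\{y:c(x,y)=\gamma\}$. Let $a$ be the number of $y\in N(u)$ with $c(y,w)\ne\alpha$. Let $b$ be the number of $y\in N(u')$ with $c(y,w)\ne\beta$.

By Lemma A.4, $a$ is the same for every $w$ with $c(u,w)=\alpha$. Every $y\in N(u)$ has $\rho(u,y)\le r$, so double counting gives $a\cdot\mathrm{val}(\alpha)\le dr$. Likewise $b\cdot\mathrm{val}(\beta)\le dr$.

Since $u'\in N(u)$, we have $a\ge1$, which settles the case $d\le3r$. If $d>3r$, then $a+b\ge|N(u)\cap N(u')|\ge d-r>2d/3$. One of the two valencies is then below $3r$. $\square$

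**Proposition A.12.** *If $c$ is split, then $G\cong H$.*

*Proof.* Call the classes of $E$ and the singletons of $S$ **blocks**, and put $r=\kappa^{20}$. Since $3(2r)^2<\kappa^{41}$, Lemma A.11 gives the following in both graphs.

**(∗)** *If $u,u'\in P$ lie in one fiber and $\rho(u,u')\le2r$, then $c(u,w)=c(u',w)$ for every $w\in P$ outside the blocks of $u$ and $u'$.*

Choose $\lceil3(n/r)\ln n\rceil$ random nodes of $G$. With positive probability, for every pair with $\rho(u,u')>r$, some chosen $w$ has $c(u,w)\ne c(u',w)$. Fix such a choice, and let $B$ be the union of $S$ and the blocks of the chosen nodes. Then $|B|\le n/\kappa^{18}$. Let the tuple $\mathbf b$ list $B$. The **profile** of a node is its sequence of colors to $\mathbf b$. Nodes with equal profiles lie in one fiber and have $\rho\le r$.

*Step 1: profiles determine the colors between blocks.* Let $u,w,u',w'\in V(G)\setminus B$. Suppose that $u,w$ lie in different blocks, and so do $u',w'$. Suppose also that $u,u'$ have equal profiles, and so do $w,w'$. We claim that $c(u,w)=c(u',w')$.

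If $u$ and $u'$ share a block, put $x=u$. Otherwise $c(u,u')$ has valency above $2\kappa$, and we choose $x$ outside the blocks of $w,w'$ with $c(u,x)=c(u,u')$. In both cases $x$ lies in the fiber of $u$, avoids the blocks of $w$ and $w'$, and is within $\rho$-distance $2r$ of $u$ and $u'$. Three applications of (∗), the second one transposed, give
$$c(u,w)=c(x,w)=c(x,w')=c(u',w').$$

*Step 2: a counterpart of $\mathbf b$ in $H$.* The **type** of a tuple is the isomorphism type of $c$ on the union of the blocks of its entries, with the entries labeled. Diagonal colors determine block sizes, so any copy of such a union is again a union of blocks. By Lemma A.5, $G$ and $H$ have equally many tuples of each type, for all lengths up to $2n/\kappa^3$.

Let $\mathbf z$ be a $|B|$-tuple in either graph. Call $(u,v)$ *familiar* for $\mathbf z$ if $(\mathbf z,u,v)$ has the type of $(\mathbf b,x,y)$ for some nodes $x,y$ of $G$. Let $\mathrm{good}(\mathbf z)$ be the number of $u$ such that $(u,v)$ is familiar for all $v$. Put $d_1=\lfloor n/\kappa^8\rfloor$ and $d_2=\lfloor n/\kappa^3\rfloor$. Since $\log n\le\sqrt\kappa$,
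$$d_1\ge\sqrt{2n\log(2n^{|B|})},\qquad d_2\ge\sqrt{2n\log(2n^{|B|+d_1})}.$$

Fix $j\le d_1$. For each tuple $(\mathbf z,u_1,\dots,u_j)$, count the nodes $v$ for which all pairs $(u_i,v)$ are familiar. For $s\le d_2$, the $s$-th power sum of these counts is the number of $(|B|+j+s)$-tuples whose type lies in a fixed set. It is therefore the same in both graphs. By Lemma A.2, the count equals $n$ equally often in both graphs. This says that $\sum_{\mathbf z}\mathrm{good}(\mathbf z)^j$ agrees in $G$ and $H$.

As this holds for all $j\le d_1$, Lemma A.2 shows that the values of $\mathrm{good}$ form the same multiset in both graphs. We have $\mathrm{good}(\mathbf b)=n$, so $H$ has a tuple $\mathbf b'$ for which every pair is familiar. It has the type of $\mathbf b$, so it lists a union of blocks $B'$ that contains the set $S$ of $H$. Define profiles in $H$ relative to $\mathbf b'$. By familiarity, equal profiles imply $\rho\le r$ in $H$ as well.

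*Step 3: matching the blocks.* Two blocks outside $B$ and $B'$ have the same **kind** if some bijection between them preserves colors and profiles. Call blocks $C,C'$ of one graph **twins** if some color-preserving bijection $\varphi:C\to C'$ satisfies $c(v,w)=c(\varphi v,w)$ for all $v\in C$ and $w\notin C\cup C'$. By (∗), blocks of one graph outside $B$ or $B'$ are twins exactly when they have the same kind.

The twin condition says that all $\rho(v,\varphi v)$ disagreements occur inside $C\cup C'$. It can therefore be read from the colors on $C\cup C'$. This has two consequences. By Lemma A.5, the total number of twins of $C$ is determined by $c(u,u)$ for any $u\in C$. The number of its twins inside $B$ or $B'$ is determined by its kind. Subtracting, a kind that occurs in both graphs occurs equally often in them.

By familiarity, every kind in $H$ occurs in $G$. Since the orders are equal, $G$ has no further kinds. Hence there is a bijection $\psi:V(H)\to V(G)$ that maps $\mathbf b'$ to $\mathbf b$ and blocks to blocks, and preserves profiles and the colors inside blocks.

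Finally, let $u,w\notin B'$ lie in different blocks of $H$. Familiarity gives nodes $x,y\notin B$ in different blocks of $G$, with the profiles of $u,w$ and with $c(x,y)=c(u,w)$. By Step 1, $c(\psi u,\psi w)=c(x,y)$. So $\psi$ preserves all colors and is an isomorphism. $\square$

*Proof of Theorem 4.2.* Let $G$ and $H$ be sufficiently large and not distinguished by 2-PATH-WL. By Lemma A.8, their stable coloring has memory or is split. Propositions A.10 and A.12 give $G\cong H$ in the respective cases. $\square$
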